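# FINDING APPROXIMATE EQUILIBRIA OF RANDOM POLYMATRIX GAMES THROUGH AUXILIARY SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

We show that an approximate equilibrium of an $n$-person game with independent random pairwise payoffs can be found with $O(\log n)$ matrix-vector products, without assuming monotonicity or weak interaction. The number of actions and the accuracy are fixed, the payoffs are Gaussian or bounded with zero mean and zero third moment, and the probability of success tends to one as $n\to\infty$.

Korpelevich [1] proved that the extragradient method converges for solvable monotone Lipschitz variational inequalities. She also remarked that it should in general find equilibria of $n$-person games. Her proof reaches only monotone games. An efficient method for all games is not to be expected, since approximating an equilibrium of a polymatrix game within a small constant is PPAD-hard [2]. What remains of her question is whether operations as simple as hers can solve *most* games.

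Consider the basic model. Each of $n$ players has $d$ actions, and at the profile $(a_1,\dots,a_n)$ player $i$ receives

$$n^{-1/2}\sum_{l\ne i}A^{il}(a_i,a_l),\tag{1}$$

where all the numbers $A^{il}(a,a')$ are independent, with mean $0$ and variance $1$. On this scale a typical player gains an amount of order one by deviating from uniform play. A small fixed accuracy $\varepsilon$ is therefore a real requirement.

Random two-person games can be solved by searching through small supports [3]. For many players, the rigorous analyses known to us assume that individual costs dominate the interaction enough to make the problem monotone (see, for example, [4]). For strong interaction, statistical physics predicts that adjustment processes become chaotic [5, 6], and a two-action game of type (1) is studied in [7] as a model of an unlearnable game. We know of no earlier polynomial-time method for (1) with arbitrarily small fixed $\varepsilon$.

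We give a method that needs $O(n^2\log n)$ operations, within a logarithm of the size of the input.⁽¹⁾ It also covers compact convex strategy sets of fixed dimension, convex individual costs, and any fixed strength of interaction (Theorems 2 and 3). The method first solves a game whose best responses have been smoothed enough for simple iteration to work. It then removes the smoothing in a bounded number of random steps. Each step but the first nearly preserves the linearized equilibrium conditions. It is computed by the extragradient method from an auxiliary regularized bilinear saddle point problem.

Several ingredients come from algorithms for spin glasses:

- small increments designed by stochastic control [8–10];
- a preliminary fixed point stage [11, 12];
- Gaussian steps with a resolvent covariance, whose diagonal is controlled uniformly [13].

Montanari and Subag [14] use incremental methods for random polynomial equations on a sphere. In spin glasses such methods reach the optimum only under a "no overlap gap" condition. The new elements here are the convex recursion (3) and Lemma 2, which show that for equilibrium equations a consistent sequence of steps always exists.

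## 1. A Method for Equilibrium Equations with a Random Matrix

**1.** Fix $d$ and put $N=nd$. A vector $h\in R^N$ consists of blocks $h_1,\dots,h_n\in R^d$. Maps of $R^d$ act on it block by block, and block-diagonal matrices have $d\times d$ blocks. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $|h|_N=|h|/\sqrt N$. The trace of a matrix $A$ divided by its order is $\langle A\rangle$.

We consider the equation

$$h=b+G\varphi(h)\tag{2}$$

under the following assumptions:

a) $\varphi=\nabla U$, where $U:R^d\to R$ is convex and differentiable, $|\varphi|\le R$, and $\varphi$ has Lipschitz constant $\Lambda$ (we take $R,\Lambda\ge1$);

b) the entries of the $N\times N$ matrix $\sqrt N\,G$ are independent with a fixed common law, which is either standard Gaussian or bounded with first three moments $0,1,0$;

c) $b_1,\dots,b_n$ are independent with a fixed common law, and are independent of $G$.

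No smallness of $\Lambda$ is assumed. If $\varphi(b_1)=0$ almost surely, then $h=b$ solves (2), so we exclude this case.

**2.** We first construct the maps used by the method. They do not depend on $n$ or $G$. Below, $\xi,\xi_0,\xi_1,\dots$ are independent standard Gaussian vectors in $R^d$.

Take an integer $K$, a number $T>0$, and $\lambda_0,\dots,\lambda_{K-1}\in[0,1]$. Put

$$\delta=T/K,\qquad s_0=(1+\Lambda^2)^{-1/2},\qquad \psi(s)=\int_s^1\sqrt{1-r^2}\,dr .$$

Let $\mathcal S$ be the set of symmetric $d\times d$ matrices with $s_0I\le S\le I$. Define $U_K=U$ and

$$U_k(x)=\min_{S\in\mathcal S}\Big\{E\,U_{k+1}(x+\sqrt\delta\,S\xi)+\delta\lambda_k^{-1/2}\operatorname{tr}\psi(S)\Big\}.\tag{3}$$

When $\lambda_k=0$, we take $S=I$ and omit the second term. Let $S_k(x)$ be the minimizer, let $\varphi_k=\nabla U_k$, and let $H_k$ be the derivative of $\varphi_k$ where it exists. Set

$$P_k(x)=E\,H_{k+1}(x+\sqrt\delta\,S_k(x)\xi),\qquad Z_k=P_kS_k .$$

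**Lemma 1.** Every $U_k$ satisfies a), the minimizer in (3) is unique, and $0\le P_k\le\Lambda I$. Moreover,

$$S_k=(I+\lambda_kP_k^2)^{-1/2},\qquad \varphi_k(x)=E\,\varphi_{k+1}(x+\sqrt\delta\,S_k(x)\xi),\qquad 0\le H_k\le P_k\ \text{ a.e.}\tag{4}$$

The maps $\varphi_k,S_k,P_k$ are jointly continuous in $(x,T,\lambda_0,\dots,\lambda_{K-1})$.

**Proof.** We use backward induction. For $S\in\mathcal S$, Gaussian integration by parts gives

$$P(x,S):=E\,H_{k+1}(x+\sqrt\delta S\xi)=\delta^{-1/2}E\big[\varphi_{k+1}(x+\sqrt\delta S\xi)\,\xi^T\big]S^{-1}.$$

This matrix lies between $0$ and $\Lambda I$ and is continuous in $x$, $S$, and the parameters. By Brouwer's theorem, the equation

$$S=(I+\lambda_kP(x,S)^2)^{-1/2}\tag{5}$$

has a solution in $\mathcal S$. For $\lambda_k=0$ its only solution is $I$.

Let $\lambda_k>0$, and let $W(x,S)$ be the expression in braces in (3). It is jointly convex in $(x,S)$. It is strictly convex in $S$, because $\psi$ is strictly convex on $[0,1]$. Writing $P=P(x,S)$, its gradient in $S$ is

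$$\delta\Big[\tfrac12(PS+SP)-\lambda_k^{-1/2}(I-S^2)^{1/2}\Big].$$

At a solution of (5), the matrices $P$ and $S$ commute, $PS\ge0$, and $\lambda_k(PS)^2=I-S^2$. The gradient therefore vanishes. Hence (5) has exactly one solution, and it is the minimizer. Uniqueness and the compactness of $\mathcal S$ show that the solution is continuous in $x$ and the parameters, including at $\lambda_k=0$.

The function $U_k$ is convex, being a partial minimum of a convex function. At any point $x$ it is touched from above by $W(\cdot,S_k(x))$. The latter function is smooth, has a $\Lambda$-Lipschitz gradient, and has Hessian $P_k(x)$ at $x$. Thus $U_k$ is differentiable, its gradient is given by (4), and

$$U_k(x')\le U_k(x)+(\varphi_k(x),x'-x)+\tfrac\Lambda2|x'-x|^2 .$$

For a convex function, this inequality implies that the gradient is $\Lambda$-Lipschitz. The touching also gives $H_k(x)\le P_k(x)$ wherever $H_k$ exists. For $\lambda_k=0$ these properties follow directly by convolution. The bound $|\varphi_k|\le R$ and the continuity of $\varphi_k$ follow from (4). ∎

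Let $X_0$ have the law of $b_1$ and be independent of the $\xi_k$. Define

$$X_{k+1}=X_k+\sqrt\delta\,S_k(X_k)\xi_k,\qquad r_k=\varphi_{k+1}(X_{k+1})-\varphi_k(X_k)-\sqrt\delta\,Z_k(X_k)\xi_k .$$

This chain will describe a typical block of the iterates. Put

$$q_k=\tfrac1dE|\varphi_k(X_k)|^2,\qquad \mu_k=E\langle Z_k(X_k)^2\rangle,\qquad p_k=E\langle P_k(X_k)^2\rangle .$$

For $k\ge1$ the vector $X_k$ has a density, so we may also define $e_k=E\langle H_k(X_k)^2\rangle$.

**Lemma 2.** For every sufficiently large $K$ there are $T\in(0,R^2]$, numbers $\lambda_k\in[0,1]$, and an index $\kappa\in\{0,\dots,K-1\}$ such that, with $t=\kappa\delta$:

(i) $\mu_k=1$ for $\kappa<k<K$;

(ii) $X_\kappa$ has the law of $X_0+\sqrt t\,\xi$, we have $t\le q_\kappa\le t+(1+\Lambda^2)\delta$, and $e_\kappa<1$ if $\kappa\ge1$;

(iii) $E\big|\sum_{k=\kappa}^{K-1}r_k\big|^2\le d\Lambda^2\delta$.

**Proof.** First let the parameters be arbitrary. If $0\le H\le P$, then $\operatorname{tr}(P-H)(P+H)\ge0$. Together with (4) and Jensen's inequality, this gives

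$$p_0\le e_1\le p_1\le e_2\le\dots\le p_{K-1}\le e_K\le\Lambda^2.\tag{6}$$

Given the past, $r_k$ is a function of $\xi_k$ with mean zero. Its derivative is

$$\sqrt\delta\,\big(H_{k+1}(X_{k+1})-P_k(X_k)\big)S_k(X_k),$$

which also has mean zero. Hence $r_k$ is conditionally orthogonal to $\xi_k$. The Gaussian Poincaré inequality gives $E|r_k|^2\le d\delta(e_{k+1}-p_k)$, and by (6) these bounds sum to at most $d\Lambda^2\delta$. Since the $r_k$ are martingale differences, (iii) holds for every $\kappa$. Orthogonality also gives

$$0\le q_k-q_0-\delta\sum_{l<k}\mu_l\le\Lambda^2\delta .\tag{7}$$

Put $V=q_0+\delta\sum_{k<K}\mu_k$, so that $V\le q_K\le R^2$. Consider the map

$$T\mapsto\max\{1/K,V\},\qquad \lambda_k\mapsto\min\{1,\max\{0,\lambda_k+\mu_k-1\}\}.$$

By Lemma 1 and dominated convergence, it is a continuous map of $[1/K,R^2]\times[0,1]^K$ into itself. We choose the parameters at one of its fixed points.

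If $V<1/K$, then $T=1/K$. In that case $q_K\le(1+\Lambda^2)/K$ and $E|X_K-X_0|^2\le d/K$, whence $E|\varphi(X_0)|^2=O(1/K)$. This is impossible for large $K$. Thus $T=V$.

The value $\lambda_k=1$ cannot occur, because it gives $Z_k^2=I-S_k^2$ and hence $\mu_k<1$. So for each $k$, either $\mu_k=1$, or else $\mu_k<1$ and $\lambda_k=0$. In the second case $p_k=\mu_k<1$, and (6) gives $\mu_l\le p_l<1$ for all $l\le k$. The indices with $\mu_k<1$ therefore form an initial segment.

If this segment is empty, $T=V$ gives $q_0=0$, and we take $\kappa=0$. Otherwise let $\kappa$ be its last index. Then (i) holds, $S_l=I$ for $l\le\kappa$, and $e_\kappa\le p_\kappa<1$ if $\kappa\ge1$. The equation $T=V$ becomes

$$q_0+\delta\sum_{l<\kappa}\mu_l=t+\delta(1-\mu_\kappa).$$

Together with (7), this proves (ii). ∎

**3.** We now describe the method. It uses the maps and parameters of Lemma 2, the required accuracy $\varepsilon$, and a positive integer $j$. Put $\eta=1/j$ and $\alpha=1/(4+6\Lambda)$. Whenever $\gamma$ or $\gamma'$ is drawn, it is a new independent standard Gaussian vector in $R^N$.

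*Stage A.* If $\kappa=0$, set $h^\kappa=b$. Otherwise compute

$$g^0=b+\sqrt t\,\gamma,\qquad g^{m+1}=b+\sqrt{t/q_\kappa}\;G\varphi_\kappa(g^m),\tag{8}$$

and set $h^\kappa=g^j$.

*Stage B.* For $k=\kappa,\dots,K-1$, let $S^k$ and $Z^k$ be the block-diagonal matrices with blocks $S_k(h_i^k)$ and $Z_k(h_i^k)$. Put

$$J^k=S^k-GZ^k,\qquad h^{k+1}=h^k+\sqrt\delta\,S^k\xi^k.\tag{9}$$

The vector $\xi^\kappa$ is a new standard Gaussian vector. For $k>\kappa$, draw $\gamma,\gamma'$ and form the saddle function

$$\frac\eta2|x|^2+(y,J^kx)-\frac\eta2|y|^2-(\gamma,x)+(\gamma',y).\tag{10}$$

Its operator is

$$\mathcal T(x,y)=\big(\eta x+(J^k)^Ty-\gamma,\ \eta y-J^kx-\gamma'\big).$$

Starting from $w=0$, make $j^2$ extragradient iterations

$$\bar w=w-\alpha\mathcal T(w),\qquad w\leftarrow w-\alpha\mathcal T(\bar w).\tag{11}$$

If the result is $(\hat x,\hat y)$, set $\xi^k=\hat x/|\hat x|_N$ (and $\xi^k=0$ if $\hat x=0$).

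*Stage C.* Let $\Theta$ subtract from each block its projection on the ball of radius $\varepsilon/2$ about the origin. Compute

$$u^0=0,\qquad u^{m+1}=\Theta\big(b+G\varphi(h^K+u^m)-h^K\big),\tag{12}$$

and return $h=h^K+u^m$ with $m=\lceil\log_2n\rceil$.

**Theorem 1.** Suppose a)–c) hold and $\varepsilon>0$. There are $K$ and $j$, independent of $n$, such that with probability tending to one as $n\to\infty$ the method returns a vector $h$ with

$$\max_i\big|h_i-b_i-(G\varphi(h))_i\big|\le\varepsilon .$$

It uses at most $j+4Kj^2+\lceil\log_2n\rceil$ products with $G$ or $G^T$, and $O(n\log n)$ other operations.

**4.** The proof needs two lemmas about $G$. We use the following standard facts.

*Norms.* We have $\|G\|\to2$ in probability [15]. An $m\times m$ matrix with independent, centered, uniformly sub-Gaussian entries has norm at most $C(\sqrt m+s)$ with probability at least $1-2e^{-s^2}$ [16, Chap. 4].

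*Concentration.* A 1-Lipschitz function of independent standard Gaussians differs from its mean by more than $s$ with probability at most $2e^{-cs^2}$. The same holds for a convex 1-Lipschitz function of independent, uniformly bounded variables [16, Chap. 5].

*Replacement* (Lindeberg's argument; see [17]). Let $\Psi$ be a bounded smooth function of the matrix. Suppose its fourth derivative with respect to any single entry is at most $Cn^{-1/2}(1+\|G\|)^C$ in absolute value. Then passing from a law in b) to the Gaussian law changes $E\Psi(G)$ by $O(n^{-1/2})$.

To see this, replace the entries one at a time. The Taylor terms through order three have equal expectations. Each of the $N^2$ remainders has expectation $O(N^{-2}n^{-1/2})$, since the norms of the intermediate matrices have bounded moments.

**Lemma 3.** Let $\kappa\ge1$. There are numbers $\rho_m\in[-1,1]$ with $1-\rho_m\le e_\kappa^m$ such that, for fixed $m$ and every bounded Lipschitz function $F$,

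$$\frac1n\sum_iF(g_i^m,g_i^{m+1})\to E\,F(X_0+\sqrt t\,\xi,\ X_0+\sqrt t\,\xi')\tag{13}$$

in probability. Here $\xi,\xi'$ are jointly Gaussian standard vectors, independent of $X_0$, with cross-covariance $\rho_mI$.

**Proof.** Suppose first that $G$ is Gaussian. Orthogonalize the vectors $\varphi_\kappa(g^0),\dots,\varphi_\kappa(g^m)$ in order, obtaining $v_0,\dots,v_m$ with $|v_r|_N=1$. In case of linear dependence, choose a new orthogonal direction by a fixed rule.

The vector $v_r$ is determined by $b$, $\gamma$, and $Gv_0,\dots,Gv_{r-1}$. Given these, $Gv_r$ is standard Gaussian. Thus the matrix $\Gamma$ with columns $\gamma,Gv_0,\dots,Gv_m$ has independent standard Gaussian entries and is independent of $b$.

We can write $g^r=b+\sqrt t\,\Gamma a^r$ with bounded random vectors $a^r\in R^{m+2}$, where

$$|a^0|=1,\qquad (a^0,a^1)=0,\qquad (a^{r+1},a^{s+1})=\frac{(\varphi_\kappa(g^r),\varphi_\kappa(g^s))}{Nq_\kappa}.$$

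Consider averages of a bounded Lipschitz function of the blocks of $b+\sqrt t\,\Gamma a$ and $b+\sqrt t\,\Gamma a'$. By a finite net, the law of large numbers holds for them uniformly over bounded $a,a'$. Induction now gives $|a^r|\to1$ and $(a^r,a^{r+1})\to\rho_r$, where $\rho_0=0$ and

$$2dq_\kappa(1-\rho_{r+1})=E\big|\varphi_\kappa(X_0+\sqrt t\,\xi)-\varphi_\kappa(X_0+\sqrt t\,\xi')\big|^2,$$

with $\xi,\xi'$ having correlation $\rho_r$. This proves (13).

Expand the last expression in Hermite polynomials, conditionally on $X_0$. Since $1-\rho^s\le s(1-\rho)$ for integers $s\ge0$, it is at most $2(1-\rho_r)\,t\,d\,e_\kappa$. As $t\le q_\kappa$, we obtain $1-\rho_{r+1}\le e_\kappa(1-\rho_r)$.

Now let the entries be bounded. Mollify $\varphi_\kappa$ and $F$ at a small scale $s$. When $\|G\|\le3$, this changes the average in (13) by $O(s)$.

For the mollified iteration, the first four derivatives of $g^r$ with respect to one entry of $G$ have Euclidean norm at most $C(1+\|G\|)^C$. This follows by induction in (8) from three facts: the derivative of $G$ has one nonzero entry; the mollified map and its derivatives are bounded; and the norm of a blockwise product is at most the product of the norms.

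The first four derivatives of the average are consequently at most $Cn^{-1/2}(1+\|G\|)^C$. Apply replacement, conditionally on $b$ and $\gamma$, to the squared difference between this average and the right side of (13). Letting $s\to0$ finishes the proof. ∎

Call a pair $(S,Z)$ *admissible* if

$$S=(I+\lambda P^2)^{-1/2},\qquad Z=PS$$

for some $\lambda\in[0,1]$ and some symmetric block-diagonal $P$ with $0\le P\le\Lambda I$. Then $S^2+\lambda Z^2=I$, $s_0I\le S\le I$, and $\|Z\|\le\Lambda$. For such a pair, put

$$J=S-GZ,\qquad Q=(J^TJ+\eta^2I)^{-1},$$

and let $Q_{ii}$ be the diagonal blocks of $Q$. The next lemma says that $J$ has many approximate null vectors, spread evenly over the blocks. It holds for all pairs simultaneously, and so also for pairs that depend on $G$.

**Lemma 4.** For every $\varepsilon'>0$ there is $\theta>0$ with the following property. For each fixed $\eta\in(0,\theta]$, with probability tending to one, every admissible pair with $|\langle Z^2\rangle-1|\le\theta$ satisfies

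$$\langle Q\rangle\ge\frac1{\varepsilon'},\qquad \frac1n\sum_i\Big\|\frac{Q_{ii}}{\langle Q\rangle}-I\Big\|\le\varepsilon'.\tag{14}$$

**Proof.** Take $\theta\le1/2$. For a deterministic admissible pair, let $M$ and $Y$ be the expectations of $Q$ and $JQ$ under the Gaussian law. In the first two steps, constants may depend on $\eta$, but not on $N$ or the pair.

*Uniform concentration.* We have $\|Q\|\le\eta^{-2}$, $\|JQ\|\le\eta^{-1}$, and $\|JQJ^T\|\le1$. The derivative of $Q$ in the direction $\dot G$ is

$$\dot Q=Q(Z\dot G^TJ+J^T\dot GZ)Q.\tag{15}$$

Let $\|B\|\le1$. By (15), the first derivative of $\langle BQ\rangle$ is $O(N^{-1/2}|\dot G|)$, and its second derivative is $O(N^{-1}|\dot G|^2)$. For Gaussian entries, concentration gives

$$\Pr\big\{|\langle BQ\rangle-E\langle BQ\rangle|>s\big\}\le4e^{-cs^2N^2}.\tag{16}$$

For bounded entries, write $\langle BQ\rangle$ as the difference of $\langle BQ\rangle+C|G|^2/N$ and $C|G|^2/N$. Both functions are convex for large $C$. On the cube containing the possible values of $G$ we have $|G|=O(\sqrt N)$, so both have Lipschitz constant $O(N^{-1/2})$ there. Hence (16) holds again.

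The fourth derivative of $Q$ in one entry has bounded rank and norm at most $C(1+\|G\|)^C$. Replacement therefore gives $E\langle BQ\rangle=\langle BM\rangle+o(1)$, uniformly in $S,Z,B$.

Now restrict $B$ to be block-diagonal. The triples $(S,Z,B)$ form a bounded set in a space of dimension at most $3nd^2$. They have a net of any fixed mesh, in the operator norm, with $e^{O(n)}$ elements. The function $\langle BM\rangle$ is Lipschitz in the triple, and so is $\langle BQ\rangle$ when $\|G\|\le3$. A union bound in (16) gives

$$\sup_{S,Z,B}|\langle B(Q-M)\rangle|\to0\quad\text{in probability}.\tag{17}$$

*The equation for $M$.* In this step $G$ is Gaussian. Integration by parts and (15) give

$$E[GZQ]=E\big[\langle Z^2Q\rangle JQ\big]+N^{-1}E[JQZ^2Q],$$

$$E[G^TJQ]=-E\big[\eta^2\langle Q\rangle ZQ\big]+N^{-1}E[ZQJ^TJQ].$$

The second identity uses $1-\langle JQJ^T\rangle=\eta^2\langle Q\rangle$.

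Put $a=\langle Z^2M\rangle$ and $v=\eta^2\langle M\rangle$. By (16), the random traces may be replaced by their means, with error $O(1/N)$ in the operator norm. From $JQ=SQ-GZQ$ and $I=\eta^2Q+J^TJQ$ we get

$$(1+a)Y=SM+O(1/N),\qquad I=\eta^2M+SY+vZ^2M+O(1/N).$$

Set $\omega=(1+a)\eta^2$, $\lambda'=(1+a)v$, and $D=\omega I+S^2+\lambda'Z^2$. Eliminating $Y$ gives

$$M=(1+a)D^{-1}+O(1/N).\tag{18}$$

Taking traces, we find, with errors $O(1/N)$,

$$\frac a{1+a}=\langle Z^2D^{-1}\rangle,\qquad v=\omega\langle D^{-1}\rangle,\qquad \lambda'=\frac{\omega^2}{\eta^2}\langle D^{-1}\rangle.\tag{19}$$

*Solution for small $\eta$.* Assume now that $|\langle Z^2\rangle-1|\le\theta$. Take $N$ so large that all the errors above are negligible compared with $\eta$. The remaining constants depend only on $\Lambda$.

By (19),

$$\lambda'=v+av=\langle(\omega I+\lambda'Z^2)D^{-1}\rangle+o(1)\le2 .$$

Thus $D\le(\omega+1+2\Lambda^2)I$. The last equation in (19) gives $\omega^2\le3\eta^2(\omega+1+2\Lambda^2)$, so $\omega=O(\eta)$.

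For $0\le s\le2$, define

$$\chi(s)=\langle Z^2(S^2+sZ^2)^{-1}\rangle=\langle P^2(I+sP^2)^{-1}\rangle .$$

Since $\langle P^4\rangle\ge\langle Z^2\rangle^2\ge1/4$, the quantity $-\chi'(s)$ lies between two positive constants. Also $\chi(\lambda)=\langle Z^2\rangle$ and $\langle Z^2D^{-1}\rangle=\chi(\lambda')+O(\eta)$. The first equation in (19) becomes

$$\frac1{1+a}=\chi(\lambda)-\chi(\lambda')+O(\theta).\tag{20}$$

If $1+a>\eta^{-1/2}$, the left side is at most $\sqrt\theta$. Otherwise the last equation in (19), with $D\ge s_0^2I$, gives $\lambda'=O(\eta)$. Then

$$\chi(\lambda)-\chi(\lambda')\le\chi(0)-\chi(\lambda')=O(\eta).$$

In both cases $1/(1+a)=O(\sqrt\theta)$. Equation (20) now yields $\lambda'-\lambda=O(\sqrt\theta)$, and hence

$$D=I+\omega I+(\lambda'-\lambda)Z^2=I+O(\sqrt\theta).$$

By (18), $M=(1+a)(I+O(\sqrt\theta))$.

Finally, the supremum over $B$ in (17) is $N^{-1}$ times the sum of the nuclear norms of the matrices $Q_{ii}-M_{ii}$. Thus (14) holds if $\theta$ is small enough. ∎

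**5. Proof of Theorem 1.** The operation count follows from the description of the method. We work on the event $\|G\|\le3$, on which $\|J^k\|\le1+3\Lambda$.

Fix $K$ and the parameters from Lemma 2. For a random quantity $A$ depending on $n$ and $j$, write $A\rightsquigarrow a$ if the following holds: for every $s>0$ and every sufficiently large fixed $j$, we have $\Pr\{|A-a|>s\}\to0$ as $n\to\infty$.

*Distribution of the blocks.* We show by induction on $k=\kappa,\dots,K$ that, for bounded Lipschitz $F$,

$$\frac1n\sum_iF(h_i^\kappa,\xi_i^\kappa,\dots,\xi_i^{k-1})\rightsquigarrow E\,F(X_\kappa,\xi_\kappa,\dots,\xi_{k-1}).\tag{21}$$

Along the way we prove

$$|\xi^k|_N\rightsquigarrow1\quad(\kappa\le k<K),\qquad |J^k\xi^k|_N\rightsquigarrow0\quad(\kappa<k<K).\tag{22}$$

At each level, (21) extends to continuous $F$ with $|F|\le C(1+\sum_l|\xi_l|^2)$. Indeed, approximation from below by bounded Lipschitz functions gives the lower bound for every nonnegative continuous function. Apply this to $C(1+\sum_l|\xi_l|^2)\pm F$, and use the first part of (22).

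For $k=\kappa$, (21) follows from Lemma 3, or from the law of large numbers if $\kappa=0$. The step to $\kappa+1$ is immediate, because $\xi^\kappa$ has independent Gaussian blocks.

Suppose (21) holds for some $k$ with $\kappa<k<K$. The block $h_i^k$ is obtained from the arguments on the left of (21) by the same continuous map that produces $X_k$ from those on the right. Hence $\langle(Z^k)^2\rangle\rightsquigarrow\mu_k=1$. The pair $(S^k,Z^k)$ is admissible by (4). For its matrix $Q$ and for $\Sigma=Q/\langle Q\rangle$, Lemma 4 gives

$$\frac1{\langle Q\rangle}\rightsquigarrow0,\qquad \frac1n\sum_i\|\Sigma_{ii}-I\|\rightsquigarrow0.\tag{23}$$

In particular, we may assume $\langle Q\rangle\ge1$, so that $\|\Sigma\|\le j^2$.

The saddle point of (10) has first component $x=Q(\eta\gamma-(J^k)^T\gamma')$. Conditionally on $G$ and the past, $x$ is centered Gaussian with covariance $Q$. Thus $\tilde x=x/\sqrt{\langle Q\rangle}$ can be written as $\Sigma^{1/2}\tilde\gamma$, with $\tilde\gamma$ standard Gaussian.

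The variable $|\tilde x|_N^2$ has conditional mean $1$ and variance at most $2j^2/N$. Also $\|J^kQ^{1/2}\|\le1$. Consequently,

$$|\tilde x|_N\rightsquigarrow1,\qquad |J^k\tilde x|_N\le\langle Q\rangle^{-1/2}|\tilde\gamma|_N\rightsquigarrow0 .$$

Consider the average in (21) at level $k+1$, with $\tilde x$ in place of $\xi^k$. By the Poincaré inequality, its conditional variance is $O(j^2/n)$. Replacing each $\tilde x_i$ by a standard Gaussian changes its conditional mean by at most

$$\frac Cn\sum_i\|\Sigma_{ii}^{1/2}-I\|\le\frac Cn\sum_i\|\Sigma_{ii}-I\|.$$

By (23) and the induction hypothesis, this average has the required limit.

It remains to compare $\tilde x$ with the computed vector. The linear part of $\mathcal T$ is $\eta I$ plus a skew-symmetric matrix, and so is normal. If $\beta/\alpha$ is one of its eigenvalues, then $\operatorname{Re}\beta=\alpha\eta\le1/4$ and $|\beta|\le1/2$. Iteration (11) multiplies the corresponding component of the error by $1-\beta+\beta^2$, and

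$$|1-\beta+\beta^2|^2=1-2\alpha\eta+4\alpha^2\eta^2-|\beta|^2\big(1+2\alpha\eta-|\beta|^2\big)\le1-\alpha\eta .$$

Therefore

$$|\hat x-x|_N\le j(1-\alpha/j)^{j^2/2}\big(|\gamma|_N+|\gamma'|_N\big)\rightsquigarrow0 .$$

It follows that $|\xi^k-\tilde x|_N\rightsquigarrow0$. This completes the proof of (21) and (22).

*The residual after Stage B.* Put

$$w^k=h^k-b-G\varphi_k(h^k),\qquad r^k=\varphi_{k+1}(h^{k+1})-\varphi_k(h^k)-\sqrt\delta\,Z^k\xi^k .$$

By (9),

$$w^K=w^\kappa+\sqrt\delta\sum_{k=\kappa}^{K-1}J^k\xi^k-G\sum_{k=\kappa}^{K-1}r^k.\tag{24}$$

We estimate these terms in the norm $|\cdot|_N$, omitting quantities that $\rightsquigarrow0$.

If $\kappa\ge1$, then

$$w^\kappa=G\big(\sqrt{t/q_\kappa}\,\varphi_\kappa(g^{j-1})-\varphi_\kappa(g^j)\big).$$

Lemma 3 and $e_\kappa<1$ give $|\varphi_\kappa(g^{j-1})-\varphi_\kappa(g^j)|_N\rightsquigarrow0$. By Lemma 2(ii), the first term of (24) is at most

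$$3(\sqrt{q_\kappa}-\sqrt t)\le3(1+\Lambda)\sqrt\delta .$$

The same bound holds for $\kappa=0$, when $w^0=-G\varphi_0(b)$.

By (22), only $k=\kappa$ contributes to the second term, which is at most $(1+3\Lambda)\sqrt\delta$. By the extended form of (21) and Lemma 2(iii), the third term is at most $3\Lambda\sqrt\delta$. Since $\delta\le R^2/K$, for sufficiently large fixed $j$ we have

$$|h^K-b-G\varphi(h^K)|_N\le(5+9\Lambda)R/\sqrt K\tag{25}$$

with probability tending to one.

*Correction of the remaining blocks.* There is a constant $\tau>0$ such that, with probability tending to one, every submatrix of $G$ with at most $2\tau n$ block rows and block columns has norm at most $1/(2\Lambda)$. Indeed, for small $\tau$ the norm estimate bounds the probability of failure for one submatrix by $2e^{-cN}$, with $c$ independent of $\tau$. There are at most $\exp(4\tau n\log(e/(2\tau)))$ submatrices to consider.

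Put $\zeta=\varepsilon\sqrt\tau/(2+12\Lambda)$, with $\tau\le1$. Choose $K$ so that the right side of (25) is at most $\zeta/\sqrt d$, and then choose $j$ as above. Thus $|w^K|\le\zeta\sqrt n$.

We claim that each $u^m$ has at most $\tau n$ nonzero blocks, and that

$$|u^{m+1}-u^m|\le2^{-m}\zeta\sqrt n.\tag{26}$$

Suppose the claim holds for the iterates through $u^m$, so that $|u^m|\le2\zeta\sqrt n$. The argument of $\Theta$ in (12) then has norm at most $(1+6\Lambda)\zeta\sqrt n$. At most $\tau n$ of its blocks exceed $\varepsilon/2$ in norm, which proves the sparsity of $u^{m+1}$.

For $m=0$, inequality (26) is clear. For $m\ge1$, each of the vectors $u^{m+1}-u^m$ and $\varphi(h^K+u^m)-\varphi(h^K+u^{m-1})$ has at most $2\tau n$ nonzero blocks. Since $\Theta$ is nonexpansive on every block, the submatrix bound gives

$$|u^{m+1}-u^m|\le\tfrac12|u^m-u^{m-1}|.$$

This proves the claim.

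Each block of the argument of $\Theta$ differs from the corresponding block of $u^{m+1}$ by at most $\varepsilon/2$. So every block of the residual at $h^K+u^m$ has norm at most $\varepsilon/2+|u^{m+1}-u^m|$. For $m=\lceil\log_2n\rceil$, this is at most $\varepsilon$ by (26). ∎

*Observation.* Formally, as $\delta\to0$, recursion (3) becomes

$$\partial_tU+\frac1{2\sqrt\lambda}\operatorname{tr}\arctan\big(\sqrt\lambda\,\nabla^2U\big)=0 .$$

In reversed time, this is the Lagrangian mean curvature flow [18] of the graph of $\varphi$, in a metric that changes with time. Martingale representations of such flows appear in [19]. The proof does not use this limit.

## 2. The Method for n-Person Games with Random Pairwise Payoffs

**1.** Let $\Omega\subset R^d$ be nonempty, compact, and convex, and let $f$ be convex and continuous on $\Omega$. Player $i$ chooses $z_i\in\Omega$ and receives

$$\Big(z_i,\ c_i+\sigma\sum_{l\ne i}G_{il}z_l\Big)-f(z_i).\tag{27}$$

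Here the $G_{il}$ are the off-diagonal blocks of a matrix satisfying b), the vectors $c_i$ satisfy c), and $\sigma>0$. A profile is an *$\varepsilon$-equilibrium* if no player can gain more than $\varepsilon$ by a unilateral change of strategy.

**Theorem 2.** Fix $d,\Omega,f$, the laws in b) and c), and arbitrary $\sigma,\varepsilon>0$. There is a randomized method that finds an $\varepsilon$-equilibrium of the game (27) with probability tending to one as $n\to\infty$. It uses $\log_2n+O(1)$ products with $G$ or $G^T$, and $O(n^2\log n)$ operations in all.

**Proof.** Choose $R\ge1$ with $|u|\le R$ on $\Omega$. Put $\nu=\varepsilon/(5\sigma R^2)$, $b_i=c_i/\sigma$, and

$$U(x)=\max_{u\in\Omega}\Big\{(u,x)-\frac{f(u)}\sigma-\frac\nu2|u|^2\Big\}.$$

This is the conjugate of a $\nu$-strongly convex function. Its gradient $\varphi(x)$ is the unique maximizer, belongs to $\Omega$, and is $1/\nu$-Lipschitz. Thus a) holds.

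Draw the missing diagonal blocks of $G$ independently, with the same law of entries. Then $\max_i\|G_{ii}\|\to0$ in probability. Apply Theorem 1 with accuracy $\nu$ and set $z=\varphi(h)$. With probability tending to one, the vectors

$$\tilde h_i=b_i+\sum_{l\ne i}G_{il}z_l$$

satisfy $|\tilde h_i-h_i|\le2\nu$ for all $i$. By the definition of $z_i$, the gain from changing to any $u\in\Omega$ is at most

$$\sigma\Big(\frac\nu2R^2+|u-z_i|\,|\tilde h_i-h_i|\Big)\le\sigma\nu\Big(\frac{R^2}2+4R\Big)\le\varepsilon .\qquad∎$$

**2.** For finite games, the same method controls every action that is used.

**Theorem 3.** Fix $d$ and $\varepsilon>0$. Let the numbers $A^{il}(a,a')$ in (1) be independent, with a common law as in b). There is a randomized method that uses $O(n^2\log n)$ operations and, with probability tending to one, returns mixed strategies with the following property. For every player, each action played with positive probability has expected payoff within $\varepsilon$ of a best response.

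**Proof.** The mixed extension of (1) is the game (27) with $\Omega$ the simplex, $f=0$, $c_i=0$, $G_{il}=A^{il}/\sqrt N$, and $\sigma=\sqrt d$. Use the preceding proof with $R=1$.

Now $z_i$ is the projection of $h_i/\nu$ on the simplex. Its coordinates are $z_{ia}=\max\{0,h_{ia}-s_i\}/\nu$ for some number $s_i$. If $z_{ia}>0$, then $h_{ia}>s_i$, while $h_{ia'}\le s_i+\nu$ for every $a'$. Therefore

$$\sigma(\tilde h_{ia'}-\tilde h_{ia})\le5\sigma\nu=\varepsilon .\qquad∎$$

*Observation 1.* Take the payoffs $A^{il}(a,a')$ to be independent uniform signs. By Theorem 3 and Markov's inequality, for all but a vanishing fraction of the games (1) with pairwise payoffs $\pm1$, the method succeeds with probability $1-o(1)$ over its own random choices.

*Observation 2.* The extragradient method is applied here to the auxiliary problems (10). We do not assert that it converges when applied to the game itself. The auxiliary problems use products with $G^T$, which describe the effect of each player on the others, whereas payoff gradients supply only products with $G$. For linear systems, access to the transpose is known to change the complexity substantially [20].

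*Observation 3.* The theorems concern fixed $d$ and $\varepsilon$, and we have not estimated how the constants depend on them. Exact equilibria, correlated payoffs within a pair, and interactions among three or more players are not covered.

## Note

1) We count operations in real arithmetic. Taking a square root, drawing a random number, and evaluating one of finitely many fixed continuous maps on $R^d$ each count as one operation. These maps and the parameters of Lemma 2 are part of the description of the method. They depend on the model and on $\varepsilon$, but not on $n$ or the realized payoffs.
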